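\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}

\title{Tight Approximation Exponents for Almost Satisfiable Cubic and Planar Linear Systems over $\F_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a system $S$ of $m$ unweighted linear equations over $\F_2$, let $\opt(S)$ be the least number of equations falsified by an assignment. Call $S$ cubic if its equations have three variables each, its variables have three occurrences each, and its left-hand sides are distinct. Crowston, Gutin, Jones and Yeo showed that deciding $\opt(S)\le k$ for cubic $S$ is W[1]-hard with parameter $k$.

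We prove that, for every fixed $\ep>0$, it is W[1]-hard under randomized reductions to distinguish $\opt(S)\le k$ from $\opt(S)>km^{1-\ep}$ for cubic systems, and from $\opt(S)>km^{1/2-\ep}$ for cubic systems with a planar incidence graph. Both exponents are best possible; in the planar case we give a polynomial-time $O(\sqrt m)$-approximation. Under deterministic reductions, it is W[1]-hard to distinguish $\opt(S)\le k$ from $\opt(S)>g(k)$ for planar cubic systems, for every computable $g$ with $g(k)\ge k$. The passage to cubic systems uses a deterministic reduction with arbitrarily small loss in the approximation exponent. Together with a recent theorem of Song, it also shows that the ratios $m^{1-\ep}$ and $m^{1/2-\ep}$, respectively, cannot be achieved in polynomial time unless P${}={}$NP.
\end{abstract}

\section{Introduction}\label{sec:i}

Gaussian elimination decides whether a system of linear equations over $\F_2$ is consistent, but gives little help when a few equations are wrong. For a system $S$ of $m$ equations, each of weight 1, we write $\opt(S)$ for the minimum number of equations falsified by an assignment. Computing $\opt(S)$ is the {\sc Nearest Codeword} problem. Deciding whether $\opt(S)\le k$, with parameter $k$, is W[1]-hard by a result of Downey {\em et al.}~\cite{DFVW}.

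Crowston {\em et al.}~\cite{CGJY} determined how sparse a hard system can be. Call a system {\em cubic} if there are exactly three variables in each equation, exactly three equations containing each variable, and no repeated left-hand side. Their main theorem says that the problem is W[1]-hard on cubic systems; in their notation, this restriction is {\sc Max-($=3$,$=3$)-Lin2-B}[$m$]. They also showed that it is fixed-parameter tractable (FPT) with at most two variables per equation, and polynomial-time solvable with at most two occurrences per variable.

Later work has considered approximation. Bonnet {\em et al.}~\cite{BELM} related the problem to other Boolean constraint problems by cost-preserving reductions, and Bhattacharyya {\em et al.}~\cite{BBE} proved that every constant ratio is W[1]-hard. Running-time lower bounds for constant ratios were obtained by Manurangsi~\cite{Man} under Gap-ETH, and by Li {\em et al.}~\cite{LLL} and Gupta {\em et al.}~\cite{GLZ} under forms of the Exponential Time Hypothesis (ETH). A preprint of Guruswami and Lin~\cite{GL}, which we do not use, states a gap of order $(\log m/\log\log m)^{1/k}$ under ETH.

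Without a parameter, every constant ratio is NP-hard~\cite{ABSS}, and Song~\cite{Song} (see also Gao~\cite{Gao}) recently proved NP-hardness of the ratio $m^{1-\ep}$ for unrestricted systems. Berman and Karpinski~\cite{BK} reduced unrestricted systems to systems with three variables per equation and three occurrences per variable, at a polynomial cost in size. Such a cost lowers the exponent of a polynomial ratio. In particular, the usual way to make equations undeletable is to repeat them more often than the soundness threshold, and this cannot yield an exponent above $1/2$.

In this paper we determine the exponent for cubic systems, and also for planar ones. A system is {\em planar} if its incidence graph, which joins each equation to its variables, is planar. We strengthen the theorem of Crowston {\em et al.} as follows.
\begin{itemize}
\item For planar cubic systems and any computable $g$ with $g(k)\ge k$, distinguishing $\opt(S)\le k$ from $\opt(S)>g(k)$ is W[1]-hard under deterministic reductions (Theorem~\ref{thm:det}). We know of no earlier W[1]-hardness result for planar systems, even for the exact problem.
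\item Under randomized reductions, $g(k)$ can be replaced by $km^{1-\ep}$ for cubic systems and by $km^{1/2-\ep}$ for planar cubic systems, for every fixed $\ep>0$. Under randomized ETH, FPT algorithms are excluded even for $\ep=(\log k)^{-1/9}$ (Theorem~\ref{thm:main}).
\item By Song's theorem and our reductions, the ratios $m^{1-\ep}$ and $m^{1/2-\ep}$ for these two classes are not achievable in polynomial time unless P${}={}$NP (Theorem~\ref{thm:np}).
\end{itemize}
The exponent 1 is optimal, since ratio $m$ is trivial once consistency has been tested. The exponent $1/2$ is optimal because planar cubic systems have a polynomial-time $O(\sqrt m)$-approximation (Theorem~\ref{thm:alg}).

To avoid the loss caused by repetition, we write the equations along the lines of a tensor code. Tensoring is a standard way to amplify gaps for codes (see, e.g., \cite{BBE}). The local testability of tensor codes is due to Ben-Sasson and Sudan~\cite{BS} and Viderman~\cite{Vid}; we prove the weak form that we need. The initial gap is created with unique-neighbor expanders, familiar from expander codes~\cite{SS}. Hashing the vertices of a {\sc Clique} instance has also been used, in a different way, for {\sc Set Cover}~\cite{GR}.

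Section~\ref{sec:HR} contains the hardness proofs and Section~\ref{sec:AR} the algorithms. Open questions are collected in Section~\ref{sec:last}.

\section{Hardness Results}\label{sec:HR}

We reduce from {\sc Clique}, which asks whether a graph $G=(V,E)$ has $\kappa$ pairwise adjacent vertices and is W[1]-hard with parameter $\kappa$. We assume that $\kappa\ge2$ and $E\ne\emptyset$. Write $[n]=\{1,\dots,n\}$, and write $|y|$ for the number of ones in a binary vector or matrix $y$. For a system $Ay=b$, let $\wt(A,b)$ be the minimum of $|y|$ over its solutions, or $\infty$ if there are none.

The proof has two parts. Lemmas~\ref{lem:rand}--\ref{lem:amp} create a gap for $\wt$. Lemmas~\ref{lem:split}--\ref{lem:sparse} turn a gap for $\wt$ into a gap for $\opt$ on cubic and planar cubic systems.

A map $\pi$ {\em isolates} $u$ in $U$ if $u\in U$ and no other element of $U$ has the value $\pi(u)$. Maps $\pi_1,\dots,\pi_r:X\to\Sigma$ are {\em $h$-isolating} if, in every nonempty $U\subseteq X$ with $|U|\le h$, some element is isolated by some $\pi_j$. We need $r$ to be independent of $h$ and $|X|$. The first construction is the standard random one.

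\begin{lemma}\label{lem:rand}
Let $\ell,h$ be positive integers, let $r=2\ell+1$, and suppose that $2^{r+10}|X|h^{\ell-1}\le|\Sigma|^\ell$. Choose $\pi_1,\dots,\pi_r:X\to\Sigma$ independently and uniformly. With probability at least $0.99$, for every $U\subseteq X$ with $|U|\le h$ there are at least $|U|$ pairs $(u,j)$ such that $\pi_j$ isolates $u$ in $U$.
\end{lemma}

\begin{proof}
Fix $U$ of size $s$, where $1\le s\le h$, and reveal the $rs$ values $\pi_j(u)$ one at a time. A value is a {\em repeat} if the same map has already taken it on $U$. Given the past, this has probability at most $s/|\Sigma|$. The number of non-isolating pairs is at most twice the number of repeats. Hence $U$ can fail only if there are more than $\ell s$ repeats. The probability that some set of size $s$ fails is at most
\[
\binom{|X|}{s}2^{rs}\Big(\frac{s}{|\Sigma|}\Big)^{\ell s}
\le\Big(\frac{e\,2^r|X|s^{\ell-1}}{|\Sigma|^\ell}\Big)^s
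\le(e/2^{10})^s.
\]
The sum over $s\ge1$ is less than $0.01$.
\end{proof}

For small $h$, randomness can be replaced by generic polynomials, an idea used in extremal graph theory (see, e.g., \cite{BBK}).

\begin{lemma}\label{lem:generic}
Given $V$, $\kappa$ and $h$, one can deterministically construct $h$-isolating maps $\pi_1,\dots,\pi_{2\kappa+1}:V\to\Sigma$ with $|\Sigma|^\kappa\le F(\kappa,h)|V|$ in time $F(\kappa,h)|V|^{O(1)}$, where $F$ is computable.
\end{lemma}

\begin{proof}
Let $\Omega$ be the algebraic closure of $\F_2$ and let $r=2\kappa+1$. Consider $r$ polynomials $\pi_j:\Omega^\kappa\to\Omega$ of degree at most $h$, and list all their coefficients in a vector $z\in\Omega^M$. Call $z$ {\em bad} if these maps are not $h$-isolating.

If $z$ is bad, there are distinct points $u_1,\dots,u_s$ with $1\le s\le h$ and, for each $j$, a partition of $[s]$ into classes of size at least two, such that $\pi_j$ is constant on the points of each class. Fix $s$ and the partitions. A polynomial of degree at most $h$ can take arbitrary values at $s$ distinct points. So, for fixed points, we have imposed at least $rs/2$ independent linear conditions on $z$. The set of possible tuples $(u_1,\dots,u_s,z)$ therefore has dimension at most $\kappa s+M-rs/2<M$.

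There are finitely many choices of $s$ and the partitions, so some nonzero polynomial $P$ vanishes on all bad vectors. Multiplying $P$ by its Galois conjugates, we may assume that its coefficients lie in $\F_2$. The first-order theory of $\Omega$ is decidable, so such a $P$ can be found by enumeration, in time depending only on $\kappa$ and $h$.

Let $\Sigma$ be the smallest field of characteristic 2 with $|\Sigma|>\deg P$ and $|\Sigma|^\kappa\ge|V|$, and identify $V$ with a subset of $\Sigma^\kappa$. Searching a grid of side $\deg P+1$ gives $z\in\Sigma^M$ with $P(z)\ne0$. This vector defines the required maps.
\end{proof}

\begin{lemma}\label{lem:base}
Given $G$, $\kappa$ and maps $\pi_1,\dots,\pi_r:V\to\Sigma$, one can construct a system $Ay=b$ with at most $(r+1)^\kappa|V|^2|\Sigma|^\kappa$ variables, in time polynomial in this bound, with the following properties.
\begin{enumerate}
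\item[(a)] If $G$ has a $\kappa$-clique, then $\wt(A,b)\le(r+1)^\kappa$.
\item[(b)] If $G$ has no $\kappa$-clique and the maps are $h$-isolating, then $\wt(A,b)>h/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_0$ be the identity on $V$. A {\em type} is a vector $a\in\{0,\dots,r\}^\kappa$ with at most two zero entries. For $u\in V^\kappa$, put $\pi_a(u)=(\pi_{a_1}(u_1),\dots,\pi_{a_\kappa}(u_\kappa))$. A {\em label} of type $a$ is a tuple $\sigma$ with $\sigma_i\in V$ if $a_i=0$ and $\sigma_i\in\Sigma$ otherwise. If $a$ has two zeros, we also require the two vertices in $\sigma$ to be adjacent.

Introduce a variable $y_{a,\sigma}$ for each type $a$ and each of its labels $\sigma$. For every type $a$, add the equation $\sum_\sigma y_{a,\sigma}=1$. Whenever $a'$ is obtained from a type $a$ by changing an entry $a_i=0$ to $j\in[r]$, add for every label $\sigma'$ of $a'$ the equation
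\begin{equation}\label{eq:push}
y_{a',\sigma'}=\sum_\sigma y_{a,\sigma}.
\end{equation}
Here the sum is over the labels $\sigma$ of $a$ that agree with $\sigma'$ outside position $i$ and satisfy $\pi_j(\sigma_i)=\sigma'_i$.

If $u$ lists the vertices of a clique, set $y_{a,\sigma}=1$ exactly when $\sigma=\pi_a(u)$. This proves (a).

For (b), suppose that $y$ is a solution with $|y|\le h/2$. We will find a clique. Call $(a,\sigma)$ {\em active} if $y_{a,\sigma}=1$. Let $U$ consist of the vertices $\sigma_i$ for which $(a,\sigma)$ is active and $a_i=0$. Then $|U|\le h$. Order $U$ by repeatedly removing an isolated element and making it larger than all elements that remain. Thus every $v\in U$ has an index $j(v)\in[r]$ such that $v$ is the least element of $U$ with its value under $\pi_{j(v)}$.

Say that $u\in U^\kappa$ is {\em present at} $a$ if $(a,\pi_a(u))$ is active and each $u_i$ is the least element of $U$ with its value under $\pi_{a_i}$. The type $(1,\dots,1)$ has an active label, and by (\ref{eq:push}) all entries of this label lie in $\pi_1(U)$. Taking least preimages gives a tuple that is present at this type. Among all tuples present at some type, choose $u$ maximal in the coordinatewise order.

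Let $a,a',i,j$ be as in (\ref{eq:push}). Suppose that $u$ is present at one of $a,a'$, and that $u_i$ is the least element of $U$ with its value under $\pi_j$. We claim that $u$ is present at both. Consider (\ref{eq:push}) for $\sigma'=\pi_{a'}(u)$. Any active $(a,\sigma)$ in the sum has $\sigma_i\in U$ and $\pi_j(\sigma_i)=\pi_j(u_i)$, so $\sigma_i\ge u_i$. Replacing $u_i$ by $\sigma_i$ gives a tuple present at $a$, so $\sigma_i=u_i$ by maximality. Hence the only term of the sum that can be nonzero is that of $\sigma=\pi_a(u)$. It follows that $(a',\pi_{a'}(u))$ is active if and only if $(a,\pi_a(u))$ is, which proves the claim.

Applying the claim with $j=j(u_i)$, we can remove the zeros from a type at which $u$ is present. So $u$ is present at a type with no zeros. The claim also applies whenever $u$ is present at $a'$, so we can now change any two entries $i\ne i'$ to zero. Then $\pi_a(u)$ is a label of the resulting type $a$, and thus $u_iu_{i'}\in E$. Therefore $u$ is a $\kappa$-clique.
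\end{proof}

From now on, put $K=(2\kappa+2)^\kappa$. To enlarge the gap, we alternately take a product with the system above and hash the result back to a fixed length.

\begin{lemma}\label{lem:amp}
Let $D\ge17$ be an integer and let $|V|=n=p^\kappa$, where $p$ is a power of two exceeding a suitable computable function of $\kappa$ and $D$. A randomized algorithm constructs in time $n^{O(D)}$ a system $A'y=b'$ in $N$ variables, $n^D\le N\le n^{D+6}$, with the following properties. If $G$ has a $\kappa$-clique, then $\wt(A',b')\le(5K)^{2\kappa D}$. Otherwise, $\wt(A',b')>n^{D-6}$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rand} with $X=V$, $|\Sigma|=p^2$, $\ell=\kappa$ and $h=p$. Its hypothesis holds for $p\ge2^{2\kappa+11}$. Lemma~\ref{lem:base} then gives a system $Ay=b$ with $N_0\le Kn^4\le n^5$ variables.

Put $Q=n^D$, $H=n^{D-6}$ and $R=[5]\times[Q]$. Apply Lemma~\ref{lem:rand} again, with $X=R\times[N_0]$, $\Sigma=[Q]$, $\ell=2$ and $h=H$. Its hypothesis holds for $n\ge5\cdot2^{15}$. Call the five maps $\rho_1,\dots,\rho_5$. Let $\Phi:\F_2^{R\times[N_0]}\to\F_2^R$ be the linear map sending the unit vector at $x$ to the sum of the unit vectors at $(j,\rho_j(x))$, $j\in[5]$. We always have $|\Phi(Y)|\le5|Y|$. If the conclusion of Lemma~\ref{lem:rand} holds, then $|\Phi(Y)|\ge|Y|$ whenever $|Y|\le H$, since distinct isolating pairs give distinct nonzero coordinates.

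Let $t=2\kappa D$. The new variables are the entries of matrices $Y_1,\dots,Y_t\in\F_2^{R\times[N_0]}$, so $N=5tQN_0$ lies in the stated range. Let $z_0\in\F_2^R$ be a fixed unit vector, and let $z_i$ abbreviate $\Phi(Y_i)$. Writing $Y_i[w]$ for row $w$ of $Y_i$, impose the linear equations
\[
A\,Y_i[w]=z_{i-1}(w)\,b\qquad(i\in[t],\ w\in R).
\]

If $G$ has a clique, take a solution of $Ay=b$ with $|y|\le K$ and set $Y_i[w]=z_{i-1}(w)y$ for $i=1,\dots,t$ in turn. Then $|Y_i|\le(5K)^i/5$, and the total weight is at most $(5K)^t$.

Suppose that $G$ has no clique and that both applications of Lemma~\ref{lem:rand} succeed. Then $\wt(A,b)>p/2$. A solution of total weight at most $H$ would satisfy $|z_i|\ge|Y_i|\ge(p/2)|z_{i-1}|$ for all $i\in[t]$. This gives $|Y_t|\ge(p/2)^t\ge p^{t/2}=n^D>H$, a contradiction.
\end{proof}

We turn to the second part. The {\em size} of a system is its total number of variable occurrences. Left-hand sides are assumed to be nonempty. The splitting and padding gadgets below are variants of those in \cite{CGJY}.

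\begin{lemma}\label{lem:split}
Let $T$ be a system of size $L$ with at most $\Delta$ occurrences per variable. In polynomial time one can construct a system $T'$ of size $O(L)$ that includes the variables of $T$, has distinct left-hand sides, and has at most three variables per equation and three occurrences per variable, such that:
\begin{enumerate}
\item[(a)] every assignment to $T$ extends to one of $T'$ falsifying equally many equations;
\item[(b)] an assignment falsifying $v$ equations of $T'$ falsifies at most $\Delta v$ equations of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each occurrence of a variable $x$ its own copy $x_1=x,x_2,\dots$, and add the {\em links} $x_i+x_{i+1}=0$. Replace each equation $z_1+\dots+z_s=b$ with $s\ge4$ by the {\em pieces}
\[
z_1+z_2+w_2=0,\quad w_{i-1}+z_i+w_i=0\ \ (3\le i\le s-2),\quad w_{s-2}+z_{s-1}+z_s=b,
\]
where the $w_i$ are new. A shorter equation is its own single piece. Each piece contains a copy that is in no other piece, and only links contain two copies of one variable. So the left-hand sides are distinct.

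For (a), give equal values to the copies of each variable and let the $w_i$ be partial sums. For (b), an equation of $T$ holds provided that its pieces and all links of its variables hold. Thus a falsified piece accounts for at most one equation of $T$, and a falsified link for at most $\Delta$.
\end{proof}

\begin{lemma}\label{lem:cubic}
For $T$ as in Lemma~\ref{lem:split}, one can construct in polynomial time a cubic system $S$ with $O(L)$ equations and $\opt(T)/\Delta\le\opt(S)\le3\,\opt(T)$.
\end{lemma}

\begin{proof}
Start from $T'$. While an equation has fewer than three variables, add a new variable $z$ to it, together with the equations
\[
z+w+w'=0,\qquad w+u+v=0,\qquad w'+u+v=0,
\]
where $w,w',u,v$ are also new. These three equations imply $z=0$ and are satisfied by zeros. The optimum is unchanged, because if $z=1$ then one of them is falsified and pays for the equation to which $z$ was added.

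Now take three disjoint copies of the system, and write $x^1,x^2,x^3$ for the copies of a variable $x$. While these have fewer than three occurrences each, add the equations $x^i+u+v=0$, $i\in[3]$, with two new variables $u,v$. The result $S$ is cubic. If the three copies receive the same assignment, all the added equations can be satisfied. Hence $\opt(S)=3\,\opt(T')$, and Lemma~\ref{lem:split} gives the bounds.
\end{proof}

Two wires can be crossed with three XOR gates (see McColl~\cite{McC}). The point of the next proof is that this crossover can be oriented so that it keeps a system cubic.

\begin{lemma}\label{lem:planar}
From a cubic system $S$ with $m$ equations, one can construct in polynomial time a planar cubic system $S'$ with at most $14m^2$ equations and $\opt(S)/2\le\opt(S')\le\opt(S)$.
\end{lemma}

\begin{proof}
Draw the incidence graph so that two edges cross at most once, adjacent edges do not cross, and no three edges share a crossing. Straight segments between two parallel rows of vertices in general position will do. Direct each edge from its variable to its equation. Initially an edge carries its own variable.

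At a crossing where one edge arrives carrying $x$ and the other carrying $y$, introduce new variables $u,x',y'$ and the equations
\[
e_1:\ x+u+y'=0,\qquad e_2:\ y+u+x'=0,\qquad e_3:\ x'+u+y'=0.
\]
The first edge leaves carrying $x'$, and the second carrying $y'$. In each original equation, use the variables that its three edges carry on arrival. Note that $e_1,e_2,e_3$ all hold if and only if $x'=x$, $y'=y$ and $u=x+y$.

The six new vertices form the cycle $e_1,y',e_3,x',e_2,u$ with the chord $ue_3$. The four outside edges are attached at $e_1,y',x',e_2$, in this cyclic order. The first edge uses $e_1,x'$ and the second uses $e_2,y'$. These pairs alternate, so the gadget or its mirror image replaces the crossing. Thus $S'$ is planar.

Every variable has three occurrences. The three equations of a gadget have distinct left-hand sides and are the only ones containing its variable $u$. An altered original equation contains a variable that is in no other original equation. Hence $S'$ is cubic. It has at most $m+3\binom{3m}{2}\le14m^2$ equations.

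Every assignment to $S$ extends to one that satisfies all gadgets, so $\opt(S')\le\opt(S)$. Conversely, consider an assignment to $S'$. If all gadgets on the three edges entering an equation are satisfied, then that equation holds in $S$ exactly when it holds in $S'$. Each gadget lies on two edges, so $\opt(S)\le2\,\opt(S')$.
\end{proof}

For a linear code $C\subseteq\F_2^q$, let $C^{\otimes d}$ be the space of arrays $f:[q]^d\to\F_2$ whose restriction to every axis-parallel line belongs to $C$. For an arbitrary array, call an axis-parallel line {\em bad} if the restriction to it is not in $C$. If nonzero words of $C$ have weight at least $\gamma q$, then nonzero arrays in $C^{\otimes d}$ have weight at least $(\gamma q)^d$. In the following form of local testability (cf.~\cite{BS,Vid}), what matters is that the exponent of $q$ does not depend on $d$.

\begin{lemma}\label{lem:test}
Suppose that every nonzero word of $C$ has weight at least $\gamma q$, where $0<\gamma\le1$, and let $\theta=\gamma/2$. An array $f:[q]^d\to\F_2$ with $B$ bad lines differs from some $\hat f\in C^{\otimes d}$ in at most $\theta^{-2d}q^2B$ positions.
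\end{lemma}

\begin{proof}
Put $\beta(f)=B/q^{d-1}$ and $\tau_d=\theta^{2d}/q$. If $\beta(f)>\tau_d$, the claimed bound exceeds $q^d$. So it suffices to prove that if $\beta(f)\le\tau_d$, then $f$ differs from some $\hat f\in C^{\otimes d}$ in at most a fraction $\theta^{-d}\beta(f)$ of the positions. We use induction on $d$. For $d=1$, the assumption forces $B=0$.

For $d\ge2$, let $f_a=f(\cdot,a)$ for $a\in[q]$. Then $\beta(f)=\beta'+\beta''$, where $\beta'$ is the average of the $\beta(f_a)$ and $\beta''$ is the fraction of lines in the last direction that are bad. Let $J=\{a:\beta(f_a)\le\tau_{d-1}\}$. By Markov's inequality, at most $\theta^2q$ indices lie outside $J$. So every nonzero word of $C$ has at least $\theta q$ ones in $J$. For $a\in J$, induction gives $\hat f_a\in C^{\otimes(d-1)}$ close to $f_a$. These arrays differ from the corresponding $f_a$ in at most $\theta^{1-d}\beta'q^d$ positions in total.

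Call $w\in[q]^{d-1}$ {\em exceptional} if the line $(w,\cdot)$ is bad or $f_a(w)\ne\hat f_a(w)$ for some $a\in J$. The fraction of exceptional points is at most
\[
\beta''+q\theta^{1-d}\beta'\le q\theta^{1-d}\tau_d=\theta^{d+1}<\gamma^{d-1}.
\]
For every other $w$, the vector $(\hat f_a(w))_{a\in J}$ lies in the restriction $C|_J$. Let $\psi$ be a linear form vanishing on $C|_J$. The array $w\mapsto\psi((\hat f_a(w))_{a\in J})$ belongs to $C^{\otimes(d-1)}$ and is supported on exceptional points, so it is zero. Hence $(\hat f_a(w))_{a\in J}\in C|_J$ for all $w$.

The restriction map $C\to C|_J$ is a linear bijection. Applying its inverse at every $w$ gives an array $\hat f$ whose lines in the last direction lie in $C$, and whose slices are linear combinations of the $\hat f_a$. Thus $\hat f\in C^{\otimes d}$, and $\hat f(\cdot,a)=\hat f_a$ for $a\in J$.

If a line $(w,\cdot)$ is not bad and $f,\hat f$ differ on it, then they differ in at least $\theta q$ of its positions in $J$. There are at most $\theta^{-d}\beta'q^{d-1}$ such lines. So $f$ and $\hat f$ differ in at most a fraction $\beta''+\theta^{-d}\beta'\le\theta^{-d}\beta(f)$ of all positions.
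\end{proof}

We can now pass to cubic systems with almost no loss in the exponent.

\begin{lemma}\label{lem:sparse}
There is a constant $c\ge1$ with the following property. Given a system $Ay=b$ in $N$ variables and an integer $d\ge1$, one can deterministically construct a cubic system $S$ with at most $c^dN^{d+1}$ equations such that
\[
\frac{\min\{\wt(A,b),N\}^d}{c^dN^3}\le\opt(S)\le3\,\wt(A,b)^d.
\]
The running time is polynomial in the input length and $(cN)^d$.
\end{lemma}

\begin{proof}
Binary linear codes of constant rate and constant relative distance can be constructed in polynomial time~\cite{Jus}. By padding and repetition, we obtain a linear map $\mathcal E$ on $\F_2^{N+1}$, with output length $O(N)$, that sends each nonzero vector to a word of weight at least $N$. Define
\[
C=\{(y,\ \underbrace{\lambda,\dots,\lambda}_{N},\ \mathcal E(y,\lambda)):\ y\in\F_2^N,\ \lambda\in\F_2,\ Ay=\lambda b\}.
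\]
This linear code has length $q=O(N)$, and its nonzero words have weight at least $\gamma q$ for an absolute constant $\gamma>0$. Let $I$ be the set of positions holding $y$, and $\Lambda$ the set of $N$ positions holding $\lambda$.

Form a system $T$ with variables $f(w)$, $w\in[q]^d$, and two kinds of equations:
\begin{enumerate}
\item[(i)] on every axis-parallel line, a basis of the parity checks of $C$;
\item[(ii)] $f(w)=1$ for $w\in\Lambda^d$, and $f(w)=0$ for $w\in I^d$.
\end{enumerate}
Every variable has at most $\Delta=dq+1$ occurrences, so $T$ has size at most $\Delta q^d$.

If $Ay=b$, let $x\in C$ be the word given by $y$ and $\lambda=1$. The assignment $f(w)=x_{w_1}\cdots x_{w_d}$ falsifies exactly $|y|^d$ equations. Hence $\opt(T)\le\wt(A,b)^d$.

Now let $f$ falsify $v$ equations. It has at most $v$ bad lines. By Lemma~\ref{lem:test}, some $\hat f\in C^{\otimes d}$ falsifies at most $v+\theta^{-2d}q^2v\le2\theta^{-2d}q^2v$ equations of kind (ii). Since every word of $C$ is constant on $\Lambda$, the array $\hat f$ is constant on $\Lambda^d$. If this constant is 0, then $\hat f$ falsifies at least $N^d$ equations.

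Suppose that the constant is 1, and fix $o\in\Lambda$. If $0\le i<d$ and $\hat f(w_1,\dots,w_i,o,\dots,o)=1$, then the line through this point in direction $i+1$ is a word of $C$ with $\lambda=1$. It therefore has at least $\wt(A,b)$ ones in $I$. By induction on $i$, the array $\hat f$ has at least $\wt(A,b)^i$ ones in $I^i\times\{o\}^{d-i}$. In particular, it falsifies at least $\wt(A,b)^d$ equations on $I^d$.

In both cases, $v\ge\min\{\wt(A,b),N\}^d/(2\theta^{-2d}q^2)$. Applying Lemma~\ref{lem:cubic} to $T$ proves the result for a sufficiently large constant $c$.
\end{proof}

We are ready for the hardness theorems. In the first two, the input is $(S,k)$, the parameter is $k$, and one of the two stated alternatives is promised to hold.

\begin{theorem}\label{thm:det}
Let $g:\mathbb N\to\mathbb N$ be computable, with $g(k)\ge k$. For planar cubic systems $S$, distinguishing $\opt(S)\le k$ from $\opt(S)>g(k)$ is W[1]-hard under deterministic many-one reductions.
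\end{theorem}

\begin{proof}
Put $k=3K$ and $h=20g(k)$. Lemmas~\ref{lem:generic} and~\ref{lem:base} give, in FPT time, a system $Ay=b$ with $\wt(A,b)\le K$ if $G$ has a $\kappa$-clique, and $\wt(A,b)>h/2$ otherwise. Apply Lemma~\ref{lem:split} to this system. The restrictions to $y$ of the solutions of the new system are exactly the solutions of $Ay=b$. Take $h$ disjoint copies of the new system. For each original variable $y_i$, add the chain
\[
y_i^1=0,\quad y_i^1+y_i^2=0,\quad\dots,\quad y_i^{h-1}+y_i^h=0
\]
on its copies. The resulting system $T$ has at most five occurrences per variable.

If $G$ has a clique, using the same solution in every copy gives $\opt(T)\le K$. Otherwise, suppose that an assignment falsifies at most $h/2$ equations. Some copy is then fully satisfied, so more than $h/2$ of its variables $y_i$ equal 1. Each of their chains contains a falsified equation, a contradiction. So $\opt(T)>h/2$.

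Lemmas~\ref{lem:cubic} and~\ref{lem:planar} now give a planar cubic system whose optimum is at most $3K=k$ in the first case, and greater than $h/20=g(k)$ in the second.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\ep\in(0,1/2)$, the following problems are W[1]-hard under randomized many-one reductions that always preserve {\sc Yes}-instances and preserve {\sc No}-instances with probability at least $0.98$:
\begin{enumerate}
\item[(a)] for cubic $S$, distinguish $\opt(S)\le k$ from $\opt(S)>km^{1-\ep}$;
\item[(b)] for planar cubic $S$, distinguish $\opt(S)\le k$ from $\opt(S)>km^{1/2-\ep}$.
\end{enumerate}
Under randomized ETH, neither problem has an FPT algorithm even if $\ep$ is replaced by $(\log_2k)^{-1/9}$ and the algorithm need only be correct for sufficiently large $k$.
\end{theorem}

\begin{proof}
Let $D\ge17$ be an integer and put $k=3(5K)^{2\kappa D^2}$. Add isolated vertices to $G$ so that its number $n$ of vertices satisfies the hypothesis of Lemma~\ref{lem:amp} and $n\ge\max\{k,c^D,14\}$. This multiplies the number of vertices by at most a computable function of $\kappa$ and $D$.

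Apply Lemma~\ref{lem:amp}, and then Lemma~\ref{lem:sparse} with $d=D$, to obtain a cubic system $S$ with $m$ equations. Apply Lemma~\ref{lem:planar} to obtain a planar cubic system $S'$ with $m'$ equations. The total time is $n^{O(D^2)}$, and
\[
m\le c^Dn^{(D+6)(D+1)}\le n^{D^2+7D+7},\qquad m'\le n^{2D^2+14D+15}.
\]

If $G$ has a $\kappa$-clique, then $\opt(S')\le\opt(S)\le k$. Otherwise, with probability at least $0.98$,
\[
\opt(S)\ge\frac{n^{D(D-6)}}{c^Dn^{3(D+6)}}\ge n^{D^2-9D-19},\qquad \opt(S')\ge n^{D^2-9D-20}.
\]
Both $(1-16/D)(D^2+7D+7)$ and $(1/2-8/D)(2D^2+14D+15)$ are less than $D^2-9D-104$. Since $k\le n$, we obtain
\[
\opt(S)>km^{1-16/D},\qquad\opt(S')>k(m')^{1/2-8/D}.
\]
Choosing $D=\lceil16/\ep\rceil$ proves (a) and (b).

For the last statement, let $\kappa$ be large and choose $D=\lceil\kappa^{1/3}\rceil$. Then $\log_2k=O(\kappa^{8/3}\log\kappa)$, so $16/D\le(\log_2k)^{-1/9}$ for all sufficiently large $\kappa$. An FPT algorithm for either problem would give a randomized algorithm for {\sc Clique} running in time $F(\kappa)|V|^{O(\kappa^{2/3})}$, for a computable $F$. By the reduction of Chen {\em et al.}~\cite{CHKX}, a randomized $F(\kappa)|V|^{o(\kappa)}$-time algorithm for {\sc Clique} contradicts randomized ETH.
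\end{proof}

Our last hardness result uses Song's theorem~\cite{Song}, stated as Theorem~1.1 in~\cite{Gao}: for every fixed $\delta\in(0,1)$, approximating $\wt(A,b)$ within a factor $N^{1-\delta}$, where $N$ is the number of variables, is NP-hard under deterministic many-one reductions to the gap problem.

\begin{theorem}\label{thm:np}
Let $\ep\in(0,1/2)$ be fixed. Unless {\rm P}${}={}${\rm NP}, no polynomial-time algorithm approximates $\opt(S)$ within a factor $m^{1-\ep}$ on cubic systems, or within a factor $m^{1/2-\ep}$ on planar cubic systems.
\end{theorem}

\begin{proof}
Either algorithm lets us compute, for a cubic system $S$, a number $v$ with $\opt(S)\le v\le8m^{1-\ep}\opt(S)$. In the planar case, we first apply Lemma~\ref{lem:planar} and double the answer.

Consider a system $Ay=b$ in $N$ variables. Inconsistency can be detected by Gaussian elimination, so assume that $\wt(A,b)\le N$. Apply Lemma~\ref{lem:sparse} with $d=\lceil8/\ep\rceil$ and compute $v$ for the resulting system. Then
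\[
\wt(A,b)\le(c^dN^3v)^{1/d}\le24c^2N^{1-\ep+4/d}\,\wt(A,b).
\]
For large $N$ the ratio is less than $N^{1-\ep/3}$, and Song's theorem gives P${}={}$NP.
\end{proof}

\section{Algorithmic Results}\label{sec:AR}

The planar separator theorem of Lipton and Tarjan~\cite{LT} finds, in polynomial time, a set of at most $\sqrt{8s}$ vertices in an $s$-vertex planar graph whose removal leaves two parts of size at most $2s/3$ with no edge between them. A standard recursive use of it shows that the exponent $1/2$ above cannot be increased.

\begin{theorem}\label{thm:alg}
Given a planar cubic system $S$ with $m$ equations, one can find in polynomial time an assignment falsifying $O(\sqrt{m\cdot\opt(S)})$ equations. In particular, this is an $O(\sqrt m)$-approximation.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the graph on the equations in which two equations are adjacent if they share a variable. It is planar, since it arises from the incidence graph by replacing each variable, a vertex of degree three, with a triangle.

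Process sets $P$ of equations recursively, starting with all of $S$. If $P$ is consistent, keep it. Otherwise, discard a separator of $\Gamma[P]$ and process the two remaining parts. Different kept sets share no variable, so all kept equations can be satisfied together.

If $\opt(S)=0$, nothing is discarded. Otherwise, put $k=\opt(S)$ and $s_i=(2/3)^im$. The inconsistent sets processed with $s_{i+1}<|P|\le s_i$ are pairwise disjoint. Each contains an equation falsified by an optimal assignment, so there are at most $\min\{k,m/s_{i+1}\}$ of them. The number of discarded equations is therefore at most
\[
\sum_{i:\,s_i\le m/k}k\sqrt{8s_i}\ +\sum_{i:\,s_i>m/k}\frac{3m}{2s_i}\sqrt{8s_i}.
\]
Both sums are geometric and are $O(\sqrt{mk})$.
\end{proof}

\begin{remark}\label{rem:blocks}
{\em For arbitrary systems, the familiar method of guessing error-free positions (cf.~\cite{Pra,APY}) limits how fast $\ep$ can decrease with $k$ in Theorem~\ref{thm:main}(a). Fix $\alpha>0$ and suppose that $\opt(S)\le k$, where $k\ge1$. Divide the equations evenly into $k\lceil m^{\alpha/k}\rceil$ blocks. Try each of the at most $(2k)^km^\alpha$ ways to delete $k$ blocks. One choice leaves a consistent system, so in FPT time we find an assignment falsifying at most $m^{1-\alpha/k}+k$ equations.}
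\end{remark}

\section{Discussion}\label{sec:last}

By \cite{CGJY}, the problem is fixed-parameter tractable if either the number of variables per equation or the number of occurrences per variable is at most two. We have shown that when both numbers are three, no FPT algorithm achieves ratio $m^{1-\ep}$ for fixed $\ep>0$, unless {\sc Clique} has a randomized FPT algorithm. Under the same assumption, planarity lowers the optimal exponent to exactly $1/2$.

Two questions remain. The only randomness in Theorem~\ref{thm:main} comes from Lemma~\ref{lem:rand}, so a polynomial-time construction of such maps would make the reduction deterministic. Can this be done, or can the maps be avoided? Secondly, for cubic systems the gap $km^{1-\ep(k)}$ is tractable for $\ep(k)=O(1/k)$ by Remark~\ref{rem:blocks}, and intractable under randomized ETH for $\ep(k)=(\log_2k)^{-1/9}$. We do not know where between these bounds the transition lies.

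\end{document}
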